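# Minimax-Optimal Learning of Low-Rank MDPs with Supervised Learning Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank Markov decision processes (MDPs) are a basic model of reinforcement learning with an unknown representation. For rank $d$, $A$ actions, horizon $H$ and a finite model class $\Theta$, Huang, Li, Liang and Yang (2026) find an $\epsilon$-optimal policy from $\tilde O(H^5d^3A^2\log(|\Theta|/\delta)/\epsilon^2)$ episodes. Their algorithm uses only supervised learning, but must be given a sampling distribution with good coverage. We remove that assumption and reduce the number of episodes to $O(H^3dA\log(|\Theta|/\delta)/\epsilon^2)$, plus a term of order $1/\epsilon$ up to a logarithm. Our algorithm explores without rewards and fits a model only $\tilde O(Hd)$ times. We also prove a lower bound that matches the leading term up to an absolute constant. That term is smaller by a factor of $H$ than the best bound we know of even for algorithms with unlimited computation.

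## 1 Introduction

A reinforcement learning (RL) agent has to gather its own data, and a first question about any RL problem is how many episodes this takes. For tabular MDPs the answer is known. It is less well understood when the state space is large and the representation must be learned. There the agent also faces a computational constraint: it can usually fit a function class to data, but cannot search the class for an optimistic model.

Low-rank MDPs (Agarwal et al., 2020) exhibit both difficulties. Huang et al. (2026) showed that supervised learning is enough computation for this model, but their sample bound is far above what inefficient methods achieve. The inefficient methods, in turn, do not match the known lower bounds. We therefore ask:

> *What is the minimax sample complexity of low-rank MDPs, and can supervised learning attain it?*

Write $\beta=\log(4|\Theta|/\delta)$ and $\iota=\log(Hd/(\epsilon\delta))$. Our contributions are the following.

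- **Algorithm.** CertCover builds a policy cover inside a fitted model and tests by simulation whether the data support it. It uses $O(Hd\iota)$ maximum likelihood estimation (MLE) calls and $O(H^3d^3\iota^2)$ ridge regressions.
- **Sample Complexity.** Up to logarithms, CertCover improves on Huang et al. (2026) by a factor of at least $H^2dA$ for every $\epsilon\in(0,1)$. The factor is $H^2d^2A$ when $\epsilon\le1/d$.
- **Lower Bound.** For classes of at least polynomial size, $\Omega(H^3dA\beta/\epsilon^2)$ episodes are necessary. Hence CertCover is optimal up to a constant when $\epsilon\le1/(d\iota)$. A variant with unrestricted computation is optimal up to the factor $\iota$ for all $\epsilon\in(0,1)$.

| Method | Computation | Episodes |
|---|---|---|
| RAFFLE (Cheng et al., 2023) | MLE, planning oracle | $\tilde O(H^5d^2A(d^2+A)\beta/\epsilon^2)$ |
| Opt-AC (Huang et al., 2026) | MLE, regression, given coverage | $\tilde O(H^5d^3A^2\beta/\epsilon^2)$ |
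| **Theorem 5.2** | MLE, regression | $O(H^3dA\beta/\epsilon^2+H^3d^2A\beta\iota/\epsilon)$ |
| Agarwal & Zhang (2022); Chen et al. (2022) | unrestricted | $\tilde O(H^4dA\beta/\epsilon^2)$ |
| **Theorem 5.3** | unrestricted | $O(H^3dA\beta\iota/\epsilon^2)$ |
| Lower bound (Cheng et al., 2023) | – | $\Omega(H^3dA/\epsilon^2)$ |
| **Theorem 6.1** | – | $\Omega(H^3dA\beta/\epsilon^2)$ |

*Table 1. Rewards lie in $[0,1]$ at each step, so bounds stated for total reward at most 1 are multiplied by $H^2$. Section 6 treats classes whose size is measured per step.*

## 2 Related Work

**Low-Rank MDPs.** FLAMBE (Agarwal et al., 2020) introduced likelihood-based exploration for this model. Rep-UCB (Uehara et al., 2022), RAFFLE (Cheng et al., 2023) and Opt-AC (Huang et al., 2026) lowered its cost using elliptical bonuses in learned features. Opt-AC is the closest work, and we adopt its setting. Barycentric spanners (Awerbuch & Kleinberg, 2008) were used as policy covers by A. Huang et al. (2023) and Mhammedi et al. (2023). Our spanner routine is a version of the error-tolerant one in the latter paper.

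**General Function Approximation.** The sharpest earlier upper bounds known to us come from optimistic posterior sampling (Agarwal & Zhang, 2022) and the decision-estimation coefficient (Chen et al., 2022). Both maintain a distribution over the whole class. Amortila et al. (2024) alternate between estimating a model and computing a cover in it, as we do.

**Exploration Techniques.** Our test descends from the escape probabilities of Kearns & Singh (2002). Its recursive truncation is related to the clipped occupancies of A. Huang et al. (2023) and the trusted occupancies of Qian et al. (2024) and Hu et al. (2026). Finding a cover at cost $1/\epsilon$ and then sampling from it goes back to Jin et al. (2020). Our planner combines R-max (Brafman & Tennenholtz, 2002) with core sets (Yin et al., 2022). The new steps are locating an unexplored step from the fitted model alone (Lemma C.2) and transferring a cover to the environment with constant loss (Lemma B.3).

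**Lower Bounds.** Our instances combine the waiting state and tree of Domingues et al. (2021) with the hidden batch of experts used for bandits with expert advice (Chase et al., 2025).

## 3 Problem Setting

**Notation.** We write $\mathsf D(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\in[0,2]$ for the squared Hellinger distance and $\mathsf{TV}(P,Q)=\frac12\|P-Q\|_1$. Also $\|x\|_\Lambda^2=x^\top\Lambda x$, and $\lesssim$ hides absolute constants. Unless stated otherwise, $h$ ranges over $[H-1]$.

### 3.1 RL Formulation

An episode has $H\ge2$ steps and starts at a fixed state $s_1$. The state space $\mathcal S$ may be infinite, there are $A$ actions, and the rewards $r_h(s,a)\in[0,1]$, $h\in[H]$, are known. Policies may be randomized and history-dependent. In particular they include mixtures, which draw one component at the start of an episode.

For a model $\theta$ and a policy $\pi$, let $\mathbb P^\pi_\theta$, $\mathbb E^\pi_\theta$ and $V^\pi_\theta$ denote the trajectory law, its expectation and the expected total reward. The subscript $\star$ refers to the true model $\theta^\star$. Given $\epsilon,\delta\in(0,1)$, we seek $\hat\pi$ such that $\sup_\pi V_\star^\pi-V_\star^{\hat\pi}\le\epsilon$ with probability at least $1-\delta$.

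**Assumption 3.1 (Realizability).** The agent knows a finite class $\Theta\ni\theta^\star$. Every $\theta\in\Theta$ has valid transition densities
$$\mathcal T_{\theta,h}(s'|s,a)=\langle\phi_{\theta,h}(s,a),\mu_{\theta,h}(s')\rangle$$
with features in $\mathbb R^d$, where $\|\phi_{\theta,h}\|_2\le1$ and $\|\int\mu_{\theta,h}\,g\|_2\le\sqrt d$ for all measurable $g:\mathcal S\to[0,1]$.

Below, $g$ always denotes such a function. Set $x^\pi_{\theta,h}=\mathbb E^\pi_\theta\,\phi_{\theta,h-1}(s_{h-1},a_{h-1})$ and $w_{\theta,h}(g)=\int\mu_{\theta,h-1}\,g$. Then
$$\mathbb E^\pi_\theta\, g(s_h)=\langle x^\pi_{\theta,h},w_{\theta,h}(g)\rangle.\tag{1}$$
To include $h=1$, let $\phi_{\theta,0}$ and $\mu_{\theta,0}$ both equal the first basis vector, and integrate against the point mass at $s_1$.

### 3.2 Oracles and Computational Model

The algorithm searches $\Theta$ only by supervised learning with the log loss, at the same order of tolerance as Opt-AC.

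**Definition 3.2 (MLE oracle).** Given transitions $(h,s,a,s')$, let $\mathcal L(\theta)=-\sum\log\mathcal T_{\theta,h}(s'|s,a)$. The oracle returns any $\hat\theta\in\Theta$ with $\mathcal L(\hat\theta)\le\min_\theta\mathcal L(\theta)+\beta$.

For a returned model, we assume that we can evaluate $\phi$ and $\mu$ and sample from $\mathcal T(\cdot|s,a)$. Such simulation counts as computation. Only episodes in the true environment count as samples.

## 4 Algorithm: Exploration with Certified Covers

CertCover first searches for policies that cover the true environment. It then samples from them and fits a final model. For a large absolute constant $c_0$, set
$$\zeta=\frac{\epsilon}{c_0H^2d},\qquad n=\Big\lceil\frac{A\beta}{\zeta}\Big\rceil,\qquad N=\Big\lceil\frac{c_0H^2dA\beta}{\epsilon^2}\Big\rceil,\qquad K=\Big\lceil8Hd\log_2\frac{H^2d}{\zeta^2}+8\log\frac4\delta\Big\rceil.$$

**Comparison with Bonus-Based Algorithms.** A bonus in learned features has to be summed in the true features, so its analysis pays for the rank and the actions at least twice. CertCover uses learned features only to choose sampling policies. Its leading term comes from one change of measure, of size $O(dA)$.

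**Data Collection.** A *probe* $(\pi,h)$ is a real episode that follows $\pi$ up to $s_h$, takes a uniform action, and records $(s_1,a_1,\dots,s_{h+1})$. The algorithm keeps a list $\Pi_h$ for each step. Every entry $\pi\in\Pi_h$ comes with $n$ probes $(\pi,h)$.

**Covers in the Fitted Model.** A policy $p_h$ *covers step $h$ in $\theta$* if
$$\mathbb E^\pi_\theta\,g(s_h)\le6d\big(\mathbb E^{p_h}_\theta g(s_h)+\zeta\big)\quad\text{for all }\pi,g.\tag{2}$$
Proposition A.2 computes such a policy by simulation and regression.

**Exit Test.** Sets $U_1,\dots,U_{H-1}\subseteq\mathcal S$ define an *exit time* $\tau=\min\{h:s_h\in U_h\}$, with $\tau=H$ if there is no such $h$. Given $\theta$ and a policy $p$, we construct these sets in increasing order of $h$. Let
$$y_h=\mathbb E^p_\theta\big[\mathbf 1\{\tau\ge h\}\,\phi_{\theta,h-1}(s_{h-1},a_{h-1})\big]-8\sum_{\pi\in\Pi_h}x^\pi_{\theta,h},$$
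which involves only the earlier sets. Simulation gives $\tilde y_h$ with $\|\tilde y_h-y_h\|_2\le\zeta/(H\sqrt d)$, and we put
$$U_h=\{s:\langle\tilde y_h,\mu_{\theta,h-1}(s)\rangle>0\}.\tag{3}$$
Thus $U_h$ consists of states that $p$, without an earlier exit, visits much more often than the listed policies do. Finally, we estimate each $\mathbb P^p_\theta(\tau=h)$ to within $\zeta/H$ by an empirical frequency $\tilde u_h$.

**Algorithm 1 (CertCover).**

1. Start with empty lists. For at most $K$ rounds:
   - (a) Fit $\theta$ by MLE on all transitions recorded so far.
   - (b) Compute covers $p_1,\dots,p_{H-1}$ in $\theta$, and let $p$ be their uniform mixture.
   - (c) Run the exit test on $(\theta,p)$. If $\sum_h\tilde u_h\le10^4\zeta$, *accept* and leave the loop.
   - (d) Draw $h$ with probability proportional to $\tilde u_h$. Append $p$ to $\Pi_h$ and collect $n$ probes $(p,h)$.
2. For each $h$, collect $N$ probes $(p_h,h)$ using the latest covers.
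3. Fit $\hat\theta$ by MLE on all data. Return a policy $\hat\pi$ that is $\epsilon/2$-optimal in $\hat\theta$ (Proposition A.1).

## 5 Theoretical Results

**Theorem 5.1 (Computational Complexity).** CertCover makes $O(Hd\iota)$ MLE calls and solves $O(H^3d^3\iota^2)$ ridge regressions in $\mathbb R^d$. Apart from the MLE calls, its running time is polynomial in $H,d,A,\beta$ and $1/\epsilon$.

*Proof.* There are at most $K+1=O(Hd\iota)$ fits. By Proposition A.2, each round plans $O(Hd^2\iota)$ times in one model. By Proposition A.1, this takes $O(H^2d^2\iota)$ regressions. The remaining work consists of the probes and polynomially many Monte Carlo estimates of polynomially bounded quantities, each to inverse-polynomial accuracy. By Hoeffding's inequality, polynomially many simulations make the total failure probability of these estimates and the planning calls at most $\delta/4$. ∎

Our main result follows. It is proved in Appendix B.

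**Theorem 5.2 (Sample Complexity).** Under Assumption 3.1, CertCover uses
$$O\!\left(\frac{H^3dA\beta}{\epsilon^2}+\frac{H^3d^2A\beta\iota}{\epsilon}\right)$$
episodes. With probability at least $1-\delta$, its output $\hat\pi$ is $\epsilon$-optimal and
$$\sup_\pi\mathsf{TV}(\mathbb P^\pi_{\hat\theta},\mathbb P^\pi_\star)\le\frac{\epsilon}{4H}.\tag{4}$$

Rewards enter only the last planning call, so the same data serve every reward function. The saving in $H$ comes from adding squared Hellinger errors over the steps before taking a square root. This requires a cover of the true environment, but that cover may miss probability $O(\epsilon/H)$. Finding it therefore costs only the $1/\epsilon$ term.

With unrestricted computation, one logarithm can replace that term.

**Theorem 5.3 (All Accuracies).** Under Assumption 3.1, a variant of CertCover achieves both guarantees of Theorem 5.2 with $O(H^3dA\beta\iota/\epsilon^2)$ episodes.

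## 6 Lower Bounds

Say that an algorithm *learns $\Theta$ in $T$ episodes* if it never uses more than $T$ episodes and, for every $\theta^\star\in\Theta$, returns an $\epsilon$-optimal policy with probability at least $1-\delta$. The next theorem is proved in Appendix E.

**Theorem 6.1 (Minimax Lower Bound).** There is an absolute constant $C_0$ with the following property. Let $d\ge8$, $A\ge3$, $H\ge C_0\log d$, $\Gamma\ge(HdA)^{C_0}$, $\epsilon\in(0,1)$ and $\delta\le1/16$.

(a) There are a known reward and a class with $|\Theta|\le\Gamma$, satisfying Assumption 3.1, for which learning requires
$$T\gtrsim\frac{H^3dA\log(\Gamma/\delta)}{\epsilon^2}.$$

(b) There are a known reward and a stagewise class $\Theta=\prod_h\Theta_h$ with $|\Theta_h|\le\Gamma$, satisfying Assumption 3.1, for which learning requires
$$T\gtrsim\frac{H^4dA\log\Gamma}{\epsilon^2\log d}.$$

In this parameter range, part (a) and Theorem 5.2 determine the minimax sample complexity up to constants whenever $\epsilon\le1/(d\iota)$.

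RAFFLE and Opt-AC can be stated with the stagewise size $\Gamma$ in place of $|\Theta|$. Since $\log|\Theta|\le H\log\Gamma$, Theorem 5.2 then gives $\tilde O(H^4dA(1+\epsilon d)\log(\Gamma/\delta)/\epsilon^2)$. This still improves on both in $H$, $d$ and $A$ taken together, and part (b) shows that $H^4$ is necessary.

## 7 Conclusion

For small $\epsilon$, the minimax sample complexity of low-rank MDPs is of order $H^3dA\log(|\Theta|/\delta)/\epsilon^2$, and supervised learning attains it without a coverage assumption. For $\epsilon>1/(d\iota)$, our efficient bound exceeds the lower bound by a factor of order $\epsilon d\iota$. We can reduce this factor to $\iota$ only with unrestricted computation. Closing that gap efficiently, and handling misspecified classes, remain open.

---

# Appendix

## A Computational Complexity

This section works inside one known model, so we drop $\theta$.

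**Proposition A.1 (Planning by regression).** Let $\alpha\in(0,1)$. Given $m$ adaptively chosen reward functions, we can compute an $\alpha$-optimal Markov policy for each using $O(H(m+Hd\log(Hd/\alpha)))$ ridge regressions in total. For failure probability $\delta'$, the time is polynomial in $m,H,d,A,1/\alpha$ and $\log(1/\delta')$.

*Proof.* Let $\kappa=\alpha/(3H)$ and $\lambda=\kappa^2/(4H^2d)$. Keep sets $C_h$ of state–action pairs, initially empty and shared between calls, and put $\Sigma_h=\lambda I+\sum_{C_h}\phi_h\phi_h^\top$. A pair is *known* at step $h$ if $\|\phi_h(s,a)\|_{\Sigma_h^{-1}}\le1$.

A *pass* starts from $\hat Q_H=r_H$ and proceeds backward. Given $\hat V_{h+1}=\max_a\hat Q_{h+1}(\cdot,a)\in[0,H]$, its conditional mean is $\mathcal T_h\hat V_{h+1}=\phi_h^\top w$ with $\|w\|_2\le H\sqrt d$. Estimate this mean by simulation at each pair of $C_h$, so that the vector $\xi$ of errors has $\|\xi\|_2\le\kappa/2$. Ridge regression on these labels returns $\hat w$ with
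$$\|\hat w-w\|_{\Sigma_h}\le\|\xi\|_2+\sqrt\lambda\|w\|_2\le\kappa.$$
On known pairs, let $\hat Q_h$ be $r_h+\phi_h^\top\hat w$ clipped to $[0,H]$. On other pairs, let $\hat Q_h=H$.

Let $\pi$ be greedy for $\hat Q$. Simulate $\pi$ often enough to detect an event of probability $\kappa$. If an unknown pair appears, insert one such pair into its set $C_h$ and start a new pass. Otherwise return $\pi$. By Lemma F.3 there are at most $2Hd\log_2(1/\lambda)$ insertions over all calls, which gives the count.

On known pairs the prediction error is at most $\kappa$. Backward induction therefore gives $\hat Q_h\ge Q_h^{\rm opt}-(H-h)\kappa$ on all pairs. On known pairs we also have $\hat Q_h\le r_h+\mathcal T_h\hat V_{h+1}+\kappa$. The returned policy meets an unknown pair with probability at most $\kappa$. Telescoping up to the first such pair gives $\hat V_1(s_1)\le V^\pi+2H\kappa$. Hence $V^{\rm opt}-V^\pi\le3H\kappa=\alpha$. ∎

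**Proposition A.2 (Covers).** A policy $p_h$ satisfying (2) can be computed with $O(d^2\iota)$ planning calls, each of accuracy $\zeta/(2\sqrt d)$.

*Proof.* Any policy works for $h=1$. For $h\ge2$, let $\alpha=\zeta/\sqrt d$. Maintain a matrix $W$ with columns $v_1,\dots,v_d$, initially $\alpha I$, and policies $\pi_1,\dots,\pi_d$, initially arbitrary. Let $b_i^\top$ be row $i$ of $W^{-1}$, and let $\bar b_i=b_i/\|b_i\|_2$.

For each $i$ and each sign, plan for the reward $(1\pm\langle\bar b_i,\phi_{h-1}\rangle)/2$ at step $h-1$, with zero reward elsewhere. The resulting policy $\pi^\pm$ maximizes $\pm\langle\bar b_i,x_h^\pi\rangle$ up to $\alpha$. Estimate $x_h^{\pi^\pm}$ to within $\alpha$ by a sample mean $\tilde x^\pm$.

If some $v\in\{\tilde x^+,\tilde x^-,\alpha\bar b_i\}$ has $|\langle b_i,v\rangle|>2$, replace $v_i$ by $v$. If $v=\tilde x^\pm$, also replace $\pi_i$ by $\pi^\pm$. Then restart the search over $i$. Each replacement multiplies $|\det W|$ by $|\langle b_i,v\rangle|>2$. All columns have norm at most 1, so there are at most $d\log_2(1/\alpha)$ replacements.

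At termination $\alpha\|b_i\|_2\le2$, and hence $|\langle b_i,x_h^\pi\rangle|\le2+2\alpha\|b_i\|_2\le6$ for all $i$ and $\pi$. Each $v_i$ lies within $\alpha$ of either $x_h^{\pi_i}$ or $0$. By (1),
$$\mathbb E^\pi g(s_h)=\sum_i\langle b_i,x_h^\pi\rangle\langle v_i,w_h(g)\rangle\le6\sum_i\big(\mathbb E^{\pi_i}g(s_h)+\alpha\sqrt d\big).$$
Take $p_h$ to be the uniform mixture of the $\pi_i$. ∎

## B Sample Complexity

We show that an accepted model is accurate for every policy, transfer its covers to the environment, and then bound the error of the final fit.

**Notation.** Let $\mathsf D_\theta(\pi,h)$ be the squared Hellinger distance between the laws of a probe $(\pi,h)$ under $\theta$ and under $\theta^\star$. Define
$$f_{\theta,h}(s)=\tfrac12\max_a\mathsf D\big(\mathcal T_{\theta,h}(\cdot|s,a),\mathcal T_{\star,h}(\cdot|s,a)\big)\in[0,1].$$
Bounding the maximum by $A$ times the uniform average and applying Lemma F.1(iii), we get
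$$\max\big\{\mathbb E_\theta^\pi f_{\theta,h}(s_h),\ \mathbb E_\star^\pi f_{\theta,h}(s_h)\big\}\le2A\,\mathsf D_\theta(\pi,h).\tag{5}$$

**Lemma B.1 (Good event).** With probability at least $1-\delta$, the following all hold.

- $\mathcal E_1$: every fitted $\theta$ satisfies $\sum\mathsf D_\theta(\pi,h)\le3\beta$, where the sum is over all probes collected before the fit.
- $\mathcal E_2$: all Monte Carlo estimates and planning calls have their stated accuracy.
- $\mathcal E_3$: the loop accepts.

*Proof.* Each of $\mathcal E_1^c$, $\mathcal E_2^c$ and $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3^c$ has probability at most $\delta/4$. This follows from Proposition D.1, the proof of Theorem 5.1 and Lemma C.2, respectively. ∎

Assume this event from now on. Let $\bar\theta$ be the accepted model and $p_h$ its covers, and put $\eta_h=\mathsf D(\mathbb P^{p_h}_{\bar\theta},\mathbb P^{p_h}_\star)$.

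**Lemma B.2 (Accepted model).** We have $\sum_h\eta_h\lesssim H\zeta$ and $\sup_\pi\mathsf D(\mathbb P^\pi_{\bar\theta},\mathbb P^\pi_\star)\lesssim dH\zeta$.

*Proof.* Let $\tau$ be the exit time of the accepted test. Acceptance and Lemma C.1 give
$$u:=\mathbb P^p_{\bar\theta}(\tau<H)\le(10^4+1)\zeta,\qquad e:=\sum_h\mathbb E^p_{\bar\theta}\big[\mathbf 1\{\tau>h\}f_{\bar\theta,h}(s_h)\big]\le49\zeta.$$
By Lemma F.2, $\mathsf D(\mathbb P^p_{\bar\theta},\mathbb P^p_\star)\lesssim\zeta$.

A trajectory density is a product of transition densities times a policy factor that does not depend on the model. The squared Hellinger distance is linear in this common factor, and mixing policies averages the factor. Hence $\sum_h\eta_h=(H-1)\mathsf D(\mathbb P^p_{\bar\theta},\mathbb P^p_\star)\lesssim H\zeta$.

Next, $f_{\bar\theta,h}(s_h)\le\mathbf 1\{\tau>h\}f_{\bar\theta,h}(s_h)+\mathbf 1\{\tau<H\}$. Since $\sum_h\mathbb P^{p_h}_{\bar\theta}=(H-1)\mathbb P^p_{\bar\theta}$, it follows that
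$$\sum_h\mathbb E^{p_h}_{\bar\theta}f_{\bar\theta,h}(s_h)\le H(e+u)\lesssim H\zeta.$$
By (2), every $\pi$ satisfies $\sum_h\mathbb E^\pi_{\bar\theta}f_{\bar\theta,h}(s_h)\lesssim dH\zeta$. Now apply Lemma F.2 with all exit sets empty. ∎

**Lemma B.3 (Transfer).** For every policy $\pi$ there is an exit time $\tau$ such that $\mathbb P^\pi_\star(\tau<H)\lesssim dH\zeta$ and
$$\mathbb E^\pi_\star[\mathbf 1\{\tau>h\}g(s_h)]\le48d\,\mathbb E_\star^{p_h}g(s_h)\quad\text{for all }h,g.\tag{6}$$

*Proof.* In increasing order of $h$, let $U_h$ be the positive set in a Hahn decomposition of the signed measure
$$\mathbb P^\pi_\star(\tau\ge h,\ s_h\in\cdot)-48d\,\mathbb P^{p_h}_\star(s_h\in\cdot).$$
This gives (6), and also $48d\,\mathbb P_\star^{p_h}(s_h\in U_h)\le\mathbb P_\star^\pi(\tau=h)$. Apply Lemma F.1(ii), then (2), then Lemma F.1(ii) again, bounding the errors by Lemma B.2:
$$\begin{aligned}
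\mathbb P^\pi_\star(\tau<H)&\le2\sum_h\mathbb P^\pi_{\bar\theta}(s_h\in U_h)+O(dH\zeta)\\
&\le12d\sum_h\big(2\mathbb P^{p_h}_\star(s_h\in U_h)+2\eta_h+\zeta\big)+O(dH\zeta)\\
&\le\tfrac12\mathbb P^\pi_\star(\tau<H)+O(dH\zeta).
\end{aligned}$$
Rearranging proves the claim. ∎

**Proof of Theorem 5.2.** By $\mathcal E_1$ and (5), the final model satisfies $\sum_h\mathbb E^{p_h}_\star f_{\hat\theta,h}(s_h)\le6A\beta/N$. Fix $\pi$ and take $\tau$ from Lemma B.3. By (6) and Lemma F.2, with expectations in the true model,
$$\mathsf{TV}(\mathbb P^\pi_{\hat\theta},\mathbb P^\pi_\star)\le O(dH\zeta)+4\sqrt{288\,dA\beta/N}\le\frac{\epsilon}{4H}$$
when $c_0$ is large enough. This is (4). Total rewards lie in $[0,H]$, so $|V^\pi_{\hat\theta}-V^\pi_\star|\le\epsilon/4$ for all $\pi$. An $\epsilon/2$-optimal policy of $\hat\theta$ is therefore $\epsilon$-optimal. The number of episodes is at most $Kn+HN$, which is the stated bound. ∎

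**Proof of Theorem 5.3.** Set $\zeta=\epsilon^2/(c_0H^2)$, define $n$ and $K$ from $\zeta$ as before, and compute the exit test exactly. In step 1(b), let $p$ be any policy whose own test has exit probability above $10^4\zeta$. Accept if no such policy exists.

Appendix C holds for any choice of $p$, so with probability at least $1-\delta$ the event $\mathcal E_1$ holds and some $\hat\theta$ is accepted. Lemmas C.1 and F.2 then give, for every $\pi$,
$$\mathsf{TV}(\mathbb P^\pi_{\hat\theta},\mathbb P^\pi_\star)\le10^4\zeta+28\sqrt\zeta\le\frac{\epsilon}{4H}.$$
Skip step 2 and return an optimal policy of the accepted model. This uses at most $Kn=O(H^3dA\beta\iota/\epsilon^2)$ episodes. ∎

## C Analysis of the Exit Test

Fix a round with fitted model $\theta$, an arbitrary tested policy $p$, and exit time $\tau$. On $\mathcal E_1$, the choice of $n$ gives
$$\sum_h\sum_{\pi\in\Pi_h}\mathsf D_\theta(\pi,h)\le3\zeta/A.\tag{7}$$

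**Lemma C.1 (Accuracy before exit).** On $\mathcal E_1\cap\mathcal E_2$,
$$\sum_h\mathbb E^p_\theta\big[\mathbf 1\{\tau>h\}f_{\theta,h}(s_h)\big]\le49\zeta,\tag{8}$$
$$8\sum_{\pi\in\Pi_h}\mathbb P_\theta^\pi(s_h\in U_h)\le\mathbb P^p_\theta(\tau=h)+\zeta/H\quad\text{for all }h.\tag{9}$$

*Proof.* The event $\{\tau\ge h\}$ is decided before $s_h$ is drawn. Hence
$$\langle y_h,w_{\theta,h}(g)\rangle=\mathbb E^p_\theta[\mathbf 1\{\tau\ge h\}g(s_h)]-8\sum_{\pi\in\Pi_h}\mathbb E^\pi_\theta g(s_h).$$
The left side is within $\zeta/H$ of $\int\langle\tilde y_h,\mu_{\theta,h-1}\rangle g$. By (3), this integral is nonnegative for $g=\mathbf 1_{U_h}$, which proves (9). It is nonpositive for $g=f_{\theta,h}\mathbf 1_{U_h^c}$. So the left side of (8) is at most
$$\zeta+8\sum_h\sum_{\pi\in\Pi_h}\mathbb E^\pi_\theta f_{\theta,h}(s_h),$$
which is at most $49\zeta$ by (5) and (7). ∎

**Lemma C.2 (Termination).** The probability that $\mathcal E_1\cap\mathcal E_2$ holds and none of the $K$ rounds accepts is at most $\delta/4$.

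*Proof.* **Step 1: a potential in the true features.** For the analysis, keep matrices $\Lambda_h$, initially $\lambda I$ with $\lambda=\zeta^2/(H^2d)$. In a round with policy $p$, call step $h$ *fresh* if $\|x^p_{\star,h}\|_{\Lambda_h^{-1}}>1$, and *stale* otherwise. When the drawn step $h$ is fresh, add $x^p_{\star,h}(x^p_{\star,h})^\top$ to $\Lambda_h$. By Lemma F.3, at most $2Hd\log_2(1/\lambda)\le K/4$ draws are fresh.

If $h$ is stale, then (1) and the Cauchy–Schwarz inequality give
$$\mathbb E^p_\star g(s_h)\le\|w_{\star,h}(g)\|_{\Lambda_h}\le\Big(\lambda d+\sum_{\pi\in\Pi_h}\big(\mathbb E_\star^\pi g(s_h)\big)^2\Big)^{1/2}\le\frac\zeta H+\sum_{\pi\in\Pi_h}\mathbb E^\pi_\star g(s_h).\tag{10}$$

**Step 2: exits at stale steps are rare.** Work on $\mathcal E_1\cap\mathcal E_2$. Let $\mathcal J$ be the set of stale steps and put $q=\mathbb P^p_\theta(\tau\in\mathcal J)$. Use (10), then Lemma F.1(ii) with (7), then (9):
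$$\begin{aligned}
\mathbb P^p_\star(\tau\in\mathcal J)&\le\zeta+\sum_{h\in\mathcal J}\sum_{\pi\in\Pi_h}\mathbb P^\pi_\star(s_h\in U_h)\\
&\le7\zeta+2\sum_{h\in\mathcal J}\sum_{\pi\in\Pi_h}\mathbb P^\pi_\theta(s_h\in U_h)\le8\zeta+\frac q4.
\end{aligned}$$
The event $\{\tau\in\mathcal J\}$ depends only on the trajectory stopped at $\tau$. By (8) and Lemma F.2, the two stopped laws have squared Hellinger distance at most $784\zeta$. Lemma F.1(ii) now gives $q\le2(8\zeta+q/4)+1568\zeta$, so $q\le3168\zeta$.

Thus $\sum_{h\in\mathcal J}\tilde u_h\le3169\zeta$. A round that does not accept has $\sum_h\tilde u_h>10^4\zeta$, so its draw is stale with probability at most $1/2$.

**Step 3: counting rounds.** Let $Y_k=1$ if round $k$ makes a draw whose conditional probability of being stale is at most $1/2$, and that draw is stale. Otherwise let $Y_k=0$. Each $Y_k$ has conditional mean at most $1/2$. By the Azuma–Hoeffding inequality,
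$$\mathbb P\Big(\sum_{k\le K}Y_k\ge3K/4\Big)\le e^{-K/8}\le\delta/4.$$
If $\mathcal E_1\cap\mathcal E_2$ holds and no round accepts, Steps 1 and 2 force $\sum_kY_k\ge3K/4$. ∎

## D MLE Analysis

The following likelihood argument is standard; see Agarwal et al. (2020).

**Proposition D.1.** $\mathbb P(\mathcal E_1)\ge1-\delta/4$.

*Proof.* Fix $\theta$. Let $(\pi_t,h_t)$ be the $t$-th probe and $\mathcal L_t$ the loss on the first $t$ probes. Policy factors cancel in the likelihood ratio of $\theta$ to $\theta^\star$. Given the past, the square root of this ratio for probe $t$ has mean $1-\frac12\mathsf D_\theta(\pi_t,h_t)$. Hence
$$\exp\Big(\tfrac12\big(\mathcal L_t(\theta^\star)-\mathcal L_t(\theta)\big)+\tfrac12\sum_{i\le t}\mathsf D_\theta(\pi_i,h_i)\Big)$$
is a nonnegative supermartingale starting at 1. By Ville's inequality and a union bound, with probability at least $1-\delta/4$ it stays below $e^\beta$ for all $t$ and $\theta$. A fitted model has $\mathcal L_t(\theta)\le\mathcal L_t(\theta^\star)+\beta$, so its sum is at most $3\beta$. ∎

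## E Proof of the Lower Bound

One construction, with $B$ independent blocks, gives both parts of Theorem 6.1. Put
$$\nu=\lfloor\log_2d\rfloor-2,\qquad J=\lfloor(A-1)/2\rfloor,\qquad R=HdA,\qquad M=\lfloor\Gamma/R\rfloor.$$
Fix an integer $1\le B\le H/(4(\nu+1))$, and set
$$\ell=\lfloor H/(4B)\rfloor\ge\nu+1,\qquad H'=H-2\ell B\ge H/2,\qquad\gamma=32\epsilon/H'.$$
For large $C_0$ we have $\gamma\le1/2$, $M\ge R^{12}$ and $\log M\ge\frac12\log\Gamma$.

**Construction.** The latent states are *wait*, the absorbing states *good* and *bad*, and the nodes of a binary tree of depth $\nu$. There are $2^{\nu+1}+2\le d$ of them. The agent observes the latent state. At a leaf it also observes a context $z\in\{-1,0,1\}^M$ with independent coordinates, where $\mathbb P(z_m=1)=\mathbb P(z_m=-1)=1/(2B)$. We regard one independent context as drawn in advance for every step. Taking $\phi$ to be the law of the next latent state, and $\mu$ the vector of emission laws, verifies Assumption 3.1.

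The agent starts in *wait*. The first $2\ell B$ steps form $B$ blocks of length $2\ell$, with the following dynamics.

- During the first $\ell$ steps of a block, one action moves from *wait* to the root. In all other cases the agent remains in *wait*.
- At an internal node, one action moves left and the others move right.
- At a leaf, each action $(j,\sigma)\in[J]\times\{\pm1\}$ is a *pull*, which leads to *good* or *bad*. The other actions return to *wait*.

Rewards are paid only in the last $H'$ steps: 1 in *good*, $1/2$ in *wait*, and 0 elsewhere.

An *arm* of a block consists of an entry time, a leaf and an index $j$. Each block has $N_0=\ell2^\nu J$ arms, and $R/(256B)\le N_0\le R/B$. A model specifies an arm $c_b$ and an index $m_b\in[M]$ for each block $b$. A pull of $c_b$ leads to *good* with probability $(1+\gamma\sigma z_{m_b})/2$. All other pulls are fair.

**Step 1: reduction to one block.** Define
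$$G_b(\pi,c,m)=\mathbb E^\pi[\mathbf 1\{\text{arm }c\text{ of block }b\text{ is pulled}\}\,\sigma z_m].$$
This does not depend on the model, because all models agree until the episode's only pull. We have
$$V^\pi_\theta=\tfrac{H'}2\Big(1+\gamma\sum_bG_b(\pi,c_b,m_b)\Big).$$
Visiting each $c_b$ and pulling with $\sigma=z_{m_b}$ whenever this is nonzero makes the sum at least $1-1/e$. So an $\epsilon$-optimal policy makes it at least $1-1/e-1/16>0.56$.

Each $G_b$ is at most $\mathbb E|z_m|=1/B$. The variables $\sqrt Bz_m$ are orthonormal, so Bessel's inequality gives $\sum_mG_b(\pi,c,m)^2\le1/B$. Therefore the set
$$\mathcal I_b(\pi,c)=\{m:G_b(\pi,c,m)\ge1/(8B)\}$$
has at most $64B$ elements.

Suppose an algorithm learns the class in $T$ episodes, and draw the model uniformly. Then
$$\tfrac12\le\mathbb E\sum_b\big[G_b(\hat\pi,c_b,m_b)\big]_+\le\tfrac18+\tfrac1B\sum_b\mathbb P\big(m_b\in\mathcal I_b(\hat\pi,c_b)\big).$$
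At most $B/8$ blocks receive more than $8T/B$ pulls. We can thus fix a block $b$, and the parameters of the other blocks, so that for uniform $(c,m)=(c_b,m_b)$,
$$\mathbb P\big(m\in\mathcal I_b(\hat\pi,c),\ \text{block }b\text{ receives at most }8T/B\text{ pulls}\big)\ge\tfrac14.\tag{11}$$

**Step 2: truncation.** Let $n_0=\lfloor\log M/(4\gamma^2)\rfloor\ge1$. Suppose for contradiction that
$$T\le B^2N_0n_0/128.\tag{12}$$
Call a pull *$(c,m)$-informative* if it pulls arm $c$ of block $b$ while $z_m\ne0$. Let $P_0$ be the law of the whole interaction when block $b$ is fair. Let $P'_{c,m}$ be the law when, in block $b$, only the first $n_0$ informative pulls are biased. Let $k_{c,m}$ count the informative pulls among the first $\lfloor8T/B\rfloor$ pulls in block $b$.

The model $(c,m)$ and $P'_{c,m}$ can be coupled to agree until informative pull number $n_0+1$ is chosen. So (11) implies
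$$\tfrac14\le\operatorname*{avg}_{c,m}P'_{c,m}\big(m\in\mathcal I_b(\hat\pi,c)\big)+\operatorname*{avg}_{c,m}P'_{c,m}(k_{c,m}>n_0).\tag{13}$$

Fix $c$, and let $L_m^t$ be the likelihood ratio of $P'_{c,m}$ to $P_0$ after $t$ episodes. It is a product of at most $n_0$ factors $1+\gamma\sigma z_my$, where the outcome $y=\pm1$ is conditionally fair under $P_0$. Dividing $(L_m^t)^2$ by $1+\gamma^2$ once for each factor gives a martingale. Hence
$$E_0(L^t_m)^2\le(1+\gamma^2)^{n_0}\le M^{1/4}.\tag{14}$$
By Cauchy–Schwarz, the first term of (13) is at most
$$\max_c\frac1M E_0\sum_{m\in\mathcal I_b(\hat\pi,c)}L^T_m\le\frac{\sqrt{64B\,M^{5/4}}}{M}=8\sqrt B\,M^{-3/8}<\tfrac18.$$

**Step 3: informative pulls are scarce.** Still fixing $c$, let $z^t$ be the context of episode $t$ at the step where $c$ can be pulled. Put
$$\bar L^t=\frac1M\sum_mL^t_m,\qquad W_c^t=\frac1M\sum_mL_m^{t-1}(z^t_m)^2.$$
Under $P_0$, $\bar L^t$ is a martingale starting at 1. Its increment is either zero or $\pm\frac\gamma M\sum_mL_m^{t-1}z_m^t$, summed over those $m$ with fewer than $n_0$ earlier informative pulls.

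The coordinates of $z^t$ are centered, mutually independent, and independent of earlier episodes. So (14) gives
$$E_0(\bar L^t-1)^2\le\gamma^2TM^{-3/4},\qquad E_0\big(W_c^t-\bar L^{t-1}/B\big)^2\le M^{-3/4}.$$
It follows that $E_0|W_c^t-1/B|\le(1+\gamma\sqrt T)M^{-3/8}$.

Let $I^t_c$ indicate that episode $t$ pulls $c$ as one of the first $\lfloor8T/B\rfloor$ pulls in block $b$. It is decided before that pull's outcome, and $\sum_{c,t}I_c^t\le8T/B$. Changing measure,
$$\operatorname*{avg}_{c,m}E'_{c,m}k_{c,m}=\frac1{N_0}\sum_{c,t}E_0[I^t_cW^t_c]\le\frac{8T}{B^2N_0}+T(1+\gamma\sqrt T)M^{-3/8}.$$
By (12), the first term is at most $n_0/16$. Also $T\le R^2n_0/128$ and $\gamma^2T\le R^2\log M$. Since $R^3\le M^{1/4}$, the second term is at most $\frac{n_0}{64}\sqrt{\log M}\,M^{-1/8}\le n_0/32$.

By Markov's inequality, the second term of (13) is at most $3/32$. Together with Step 2 this contradicts (13). So (12) fails, and
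$$T\gtrsim BH^3dA\log\Gamma/\epsilon^2.\tag{15}$$

**Step 4: part (b).** Take $B=\lfloor H/(4(\nu+1))\rfloor\gtrsim H/\log d$. At each step, the class uses at most $1+2^\nu JM\le\Gamma$ different kernels. The product of these stagewise sets satisfies Assumption 3.1 and contains our class. Now (15) proves (b).

**Step 5: part (a).** Take $B=1$, so that $|\Theta|=N_0M\le\Gamma$. In view of (15), only the dependence on $\delta$ remains.

An $\epsilon$-optimal policy pulls $c_1$ with probability above $1/2$. Let $\hat c$ be the arm that $\hat\pi$ pulls with probability above $1/2$, if there is one. Let $n_c$ count the learner's pulls of $c$. By averaging, some arm $c$ satisfies
$$E_0n_c/T+P_0(\hat c=c)\le2/N_0\le1/4.$$
Under the law $P_{c,1}$ of the model $(c,1)$, the event $\{\hat c\ne c\}$ has probability at most $\delta\le1/16$. Each pull of $c$ contributes $-\frac12\log(1-\gamma^2)\le\gamma^2$ to the KL divergence. The chain rule and data processing give
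$$\frac{2\gamma^2T}{N_0}\ge\mathrm{KL}(P_0\|P_{c,1})\ge\tfrac34\log\tfrac1\delta-\log2\ge\tfrac12\log\tfrac1\delta.$$
Hence $T\gtrsim H^3dA\log(1/\delta)/\epsilon^2$. Combined with (15), this proves (a). ∎

## F Auxiliary Lemmas

The inequalities in the first lemma are known. For part (iv), see Jayram (2009) and Foster et al. (2024). We include short proofs.

**Lemma F.1 (Hellinger inequalities).** Let $P,Q$ be probability measures.

1. (i) $\mathsf{TV}(P,Q)\le\sqrt{\mathsf D(P,Q)}$.
2. (ii) $E_QF\le2E_PF+2\mathsf D(P,Q)$ for any $[0,1]$-valued $F$.
3. (iii) For a pair $(X,Y)$, $E_P\,\mathsf D(P_{Y|X},Q_{Y|X})\le4\mathsf D(P,Q)$.
4. (iv) If $P,Q$ are laws of a finite sequence with successive conditional densities $p_i,q_i$, then $\mathsf D(P,Q)\le8\sum_iE_P\,\mathsf D(p_i,q_i)$.

*Proof.* Let $p,q$ be densities of $P,Q$. Part (i) is Cauchy–Schwarz. Part (ii) follows from $q\le2p+2(\sqrt q-\sqrt p)^2$.

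In (iii), the left side equals $\mathsf D(P,P_XQ_{Y|X})$. By the triangle inequality, its square root is at most $\sqrt{\mathsf D(P,Q)}+\sqrt{\mathsf D(Q_X,P_X)}$. Data processing bounds this by $2\sqrt{\mathsf D(P,Q)}$.

For (iv), let $\Delta(p,q)=\int(p-q)^2/(p+q)$, so that $\mathsf D\le\Delta\le2\mathsf D$. Under $P$, put $L_i=\prod_{j\le i}q_j/p_j$. The process $1/(1+L_i)$ starts at $\frac12$, and its final mean is $\int p^2/(p+q)=\frac12+\frac14\Delta(p,q)$. With $L=L_{i-1}$ and $l=q_i/p_i$, its increment is
$$\frac{L(1-l)}{(1+L)^2}+\frac{L^2(l-1)^2}{(1+L)^2(1+Ll)}.$$
The first term has conditional mean at most $\int_{p_i=0}q_i$. The second is at most $(l-1)^2/(1+l)$, because $(1+L)^2(1+Ll)\ge L^2(1+l)$. So the increment has conditional mean at most $\Delta(p_i,q_i)$. Summing gives $\Delta(p,q)\le4\sum_iE_P\Delta(p_i,q_i)$, which implies (iv). ∎

**Lemma F.2 (Stopped trajectories).** Fix $\theta$, a policy $\pi$ and an exit time $\tau$. Let $P,Q$ be $\mathbb P^\pi_\theta,\mathbb P^\pi_\star$ in either order, and define
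$$u=P(\tau<H),\qquad e=\sum_hE_P[\mathbf 1\{\tau>h\}f_{\theta,h}(s_h)].$$
Let $P^\tau,Q^\tau$ be the laws obtained by erasing everything after $s_\tau$ when $\tau<H$. Then
$$\mathsf D(P^\tau,Q^\tau)\le16e,\qquad\mathsf D(P,Q)\le3u+48e,\qquad\mathsf{TV}(P,Q)\le u+4\sqrt e.$$

*Proof.* The two stopped processes have the same action kernels, and their step-$h$ transitions can differ only on $\{\tau>h\}$. Lemma F.1(iv) gives the first bound.

Stopping changes nothing on $\{\tau=H\}$. Splitting along this event gives
$$\mathsf D(P,Q)\le\mathsf D(P^\tau,Q^\tau)+u+Q(\tau<H),\qquad\mathsf{TV}(P,Q)\le\mathsf{TV}(P^\tau,Q^\tau)+u.$$
Applied to the stopped laws, Lemma F.1(ii) gives $Q(\tau<H)\le2u+32e$, and Lemma F.1(i) gives $\mathsf{TV}(P^\tau,Q^\tau)\le4\sqrt e$. ∎

**Lemma F.3 (Elliptical count).** Let $0<\lambda\le1/6$, let $v_1,\dots,v_m\in\mathbb R^d$ have norm at most 1, and put $\Lambda_i=\lambda I+\sum_{j<i}v_jv_j^\top$. If $\|v_i\|_{\Lambda_i^{-1}}>1$ for all $i$, then $m\le2d\log_2(1/\lambda)$.

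*Proof.* Each vector at least doubles the determinant. By the AM–GM inequality, $2^m\le(1+m/(d\lambda))^d$. With $t=m/d$, this reads $2^t\le1+t/\lambda$. If $t>2\log_2(1/\lambda)$, then $t>5$ and $2^t<1+t2^{t/2}$, which is false for $t\ge5$. ∎
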